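# A reciprocity law limits nonlinear energy models of large neural populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing a pairwise energy through a nonlinear function generates interactions of every order from few parameters. Curved neural networks are one example. We ask whether any such function can describe a large heterogeneous population. We consider $N$ neurons that fire independently given a shared state, with probabilities bounded away from 0 and 1. The fields, couplings and nonlinearity may depend arbitrarily on $N$, provided that the nonlinearity has a bounded number of monotone branches. We prove that a Kullback–Leibler error of $o(N)$ forces the population states to obey an explicit reciprocity law. For logistic neurons driven by one bounded, graded input, the error is therefore extensive unless all thresholds coincide. For Gaussian threshold neurons, the gain magnitudes must coincide as well. In these exceptional cases a monotone nonlinearity is accurate to one bit, but no Rényi curvature achieves $o(N)$. With sixteen or more cell types, four discrete states can be described on an open set of firing rates, whereas five almost never can. The bound on branches is essential: when the tuning curves span the functions of the state, any diverging number of branches gives error $o(N)$.

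## Introduction

Pairwise maximum-entropy models describe small groups of neurons well [1] but miss part of the collective structure of larger ones [2]. A common remedy keeps the pairwise energy and replaces the Boltzmann exponential by another function. Examples include semiparametric energy models [3], the relativistic Hopfield model [4] and curved neural networks [5].

Morales, Marchal and Shimazaki [6] recently fitted curved networks to groups of 30 neurons from 39 regions of the mouse brain and found mostly negative curvature. They also found residual errors in the tails of the spike-count distributions, and suggested two-parameter deformations [7] as one possible extension. This raises a question about the whole approach. Is a sufficiently flexible function of one pairwise energy enough for a large population?

Earlier work on limitations concerns the undeformed model. Common input produces higher-order structure in homogeneous populations [8, 9]. Good fits to small groups need not extrapolate [10], and fits to large groups become bimodal [11, 12]. None of these findings excludes a nonlinear energy. Indeed, Humplik and Tkačik [3] showed that a nonlinearity can represent a latent variable that acts as a temperature.

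Here we prove a converse for conditionally independent neurons. If a nonlinearity with boundedly many monotone branches has subextensive error, the firing rates in the different states must satisfy a linear reciprocity condition. We solve this condition for two standard models of shared input and determine when it becomes overdetermined for discrete states. No weak-coupling, low-rank or scaling assumption is made on the fitted model.

## Results

### Nonlinear energy models

Let the shared state $z$ have law $\pi$ on a compact metric space $\mathcal Z$, and let cell types $\alpha$ have law $\nu$ on a compact metric space $\mathcal A$. Both laws have full support. In state $z$, a neuron of type $\alpha$ fires with probability $r_z(\alpha)\in(0,1)$, jointly continuous in $(z,\alpha)$.

The recorded neurons have types $\alpha_1,\alpha_2,\dots$ whose empirical distribution converges weakly to $\nu$. This holds almost surely under random sampling. The activity $\boldsymbol x\in\{0,1\}^N$ has law

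$$
p_N=\int P_z\,\pi(dz),\qquad P_z(\boldsymbol x)=\prod_{i=1}^N r_z(\alpha_i)^{x_i}\,[1-r_z(\alpha_i)]^{1-x_i}. \tag{1}
$$

We write $\theta_z=\operatorname{logit}r_z$ and $\langle f,g\rangle=\int fg\,d\nu$.

A *nonlinear energy model with $M$ branches* is a probability distribution

$$
q(\boldsymbol x)=F(E(\boldsymbol x)),\qquad E(\boldsymbol x)=E_0-\sum_iH_ix_i-\sum_{i<j}J_{ij}x_ix_j, \tag{2}
$$

where the real line can be divided into at most $M$ intervals on each of which $F\ge0$ is monotone. The function $F$ need not be continuous. The smallest achievable error is

$$
D_N(M)=\inf_{F,E}\ \mathrm{KL}(p_N\|q). \tag{3}
$$

We call the error *extensive* if $\liminf_N D_N(M)/N>0$. In that case every model of the class misses a fixed positive fraction of the multi-information for large $N$.

The case $M=1$ includes the monotone deformations of Refs. [3–7]. In particular it includes the curved networks

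$$
q(\boldsymbol x)\propto[1-\gamma E(\boldsymbol x)]_+^{1/\gamma} \tag{4}
$$

and their escort distributions, which have the same form [6]. For $\gamma<0$ the bracket must be positive everywhere, and $\gamma=0$ denotes the pairwise model. Some bound on $M$ is necessary, because $E=\sum_i2^ix_i$ with an unrestricted $F$ represents every distribution.

### A reciprocity law for population states

For states $z_1,\dots,z_k$, abbreviate $r_a=r_{z_a}$ and $\theta_a=\theta_{z_a}$.

**Theorem 1.** *Suppose that $\liminf_N D_N(M)/N=0$ for some fixed $M$. Then for every $z_1,\dots,z_k\in\mathcal Z$ there are real numbers $T_1,\dots,T_k$, not all zero, such that for all $a,b,c$*

$$
T_a\langle\theta_a,r_b-r_c\rangle+T_b\langle\theta_b,r_c-r_a\rangle+T_c\langle\theta_c,r_a-r_b\rangle=0. \tag{5}
$$

The mean-field equation of a curved network has the form $T\theta=H+Jr$, with a state-dependent temperature $T$ [5, 6]. Any three solutions satisfy (5), because $J$ is symmetric. Theorem 1 shows that this constraint holds far outside mean-field theory. It survives strong couplings, couplings on many different scales, hard cutoffs and non-monotone nonlinearities.

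### One shared input

Let $\mathcal Z\subset\mathbb R$ be infinite. Give each neuron a threshold $\mu$ and a gain $w$, with $(\mu,w)$ in a compact subset of $\mathbb R\times(\mathbb R\setminus\{0\})$, and set

$$
r_z(\mu,w)=\varphi\big(w(z-\mu)\big). \tag{6}
$$

For *logistic neurons*, $\varphi(u)=\sigma(u)=1/(1+e^{-u})$. For *threshold neurons*, $\varphi$ is the standard normal distribution function, as in the dichotomized Gaussian model [8, 9].

Call a logistic population *exceptional* if all its thresholds are equal. Call a threshold population exceptional if all its thresholds are equal and all its $|w|$ are equal.

**Theorem 2.** *If the population (6) is exceptional, then $D_N(1)\le\ln2$ for every $N$. Otherwise $D_N(M)$ is extensive for every fixed $M$.*

In the exceptional populations the input multiplies all log-odds by a common factor, so it acts as a temperature. Within the family (6), the mechanism of Ref. [3] is thus the only one available. Any spread of thresholds defeats every nonlinearity with boundedly many branches.

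The Rényi family fails even in the exceptional cases.

**Theorem 3.** *For every population (6), the infimum of $\mathrm{KL}(p_N\|q)$ over curved networks (4), with $\gamma$ and $E$ chosen freely at each $N$, is extensive.*

### Four states, but not five

Now let there be $k$ states and $n$ cell types, with fixed positive probabilities and proportions. The population is specified by a table of rates in $(0,1)^{k\times n}$.

**Theorem 4.**

*(i) If $k\ge5$ and $n\ge5$, then for Lebesgue-almost every table, $D_N(M)$ is extensive for every fixed $M$.*

*(ii) If $k=4$ and $n\ge16$, then $D_N(1)=o(N)$ on a nonempty open set of tables.*

The number four comes from (5), which imposes $(k-1)(k-2)/2$ conditions on $k-1$ temperature ratios. The order $N^2$ couplings provide no further freedom.

### Folding the nonlinearity

The obstruction can disappear as soon as the number of branches is unbounded.

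**Theorem 5.** *Suppose that the constants and the tuning curves $z\mapsto r_z(\alpha)$ span a dense subspace of $L^2(\pi)$. Then $D_N(M_N)=o(N)$ whenever $M_N\to\infty$, however slowly.*

For $n\ge k\ge5$, almost every table satisfies both this hypothesis and the conclusion of Theorem 4(i). For these populations,

$$
D_N(M_N)=o(N)\quad\Longleftrightarrow\quad M_N\to\infty .
$$

## Discussion

A function of one pairwise energy generates interactions of all orders. For the populations studied here, however, a function with boundedly many branches supplies only one temperature per state. Adding parameters to a monotone deformation cannot change this. Condition (5) involves only state-conditioned firing rates, so it can be examined without fitting couplings.

The results also indicate a remedy. For logistic neurons, (1) is exactly

$$
p_N(\boldsymbol x)=e^{-\sum_iw_i\mu_ix_i}\;G\Big(\sum_iw_ix_i\Big)
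$$

for a log-convex function $G$. This is the form used by Di Carlo and colleagues [12], with the fields outside the nonlinearity. The failure in Theorem 2 therefore comes from placing all fields and couplings inside one function. Our lower bounds do not apply to models with several separately transformed terms, such as the $K$-pairwise model [2].

The results have three limitations. We assume conditional independence given the state. We prove that (5) is necessary, but not that it is sufficient in general. Finally, the lower bounds are asymptotic and their constants are not explicit. They do not quantify the error at $N=30$ or call into question the measurements of Ref. [6].

## Methods

### Preliminaries

Let $h$ be the binary entropy and $s(r)=\int h(r)\,d\nu$. Write $P_m$ for the product law with mean vector $m$. Every mean vector at which we use $P_m$ lies in $[\delta,1-\delta]^N$ for a fixed $\delta>0$. Constants $C$ do not depend on $N$ or on the model, and may change from line to line.

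**Lemma 1.** *Suppose that $\mathrm{KL}(p_N\|q_N)=o(N)$ along a subsequence. For each $z\in\mathcal Z$ there are $z_N\to z$ such that, along that subsequence, $-N^{-1}\ln q_N(X)\to s(r_z)$ in probability under $P_{z_N}$.*

*Proof.* We have

$$
\int\mathrm{KL}(P_z\|q_N)\,d\pi=\mathrm{KL}(p_N\|q_N)+\int\mathrm{KL}(P_z\|p_N)\,d\pi .
$$

The last integral can only increase if $p_N$ is replaced by the uniform mixture over a finite net of $\mathcal Z$. By uniform continuity of $r$, it is therefore $o(N)$.

Every ball around $z$ has positive mass. Shrinking the balls slowly gives $z_N\to z$ with $\mathrm{KL}(P_{z_N}\|q_N)=o(N)$. Under $P_{z_N}$, the variable $\ln(P_{z_N}/q_N)$ is below $-t$ with probability at most $e^{-t}$, so it is $o(N)$ in $L^1$. Chebyshev's inequality gives $-N^{-1}\ln P_{z_N}(X)\to s(r_z)$. ∎

We use hypercontractivity in the following form [13, Ch. 10]. A polynomial $Y$ of degree at most two in independent bits with means in $[\delta,1-\delta]$ satisfies $\|Y\|_4\le C(\delta)\|Y\|_2$. Consequently there is $c_0=c_0(\delta)>0$ with

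$$
\Pr\big(|Y|\ge\tfrac12\|Y\|_2\big)\ge c_0,\qquad \Pr(Y\ge\mathbb EY)\ge c_0. \tag{7}
$$

The first bound is the Paley–Zygmund inequality. For centered $Y$ it bounds $\mathbb EY_+=\|Y\|_1/2$ below by a multiple of $\|Y\|_2$, and Cauchy–Schwarz then gives the second.

Extend $E$ multilinearly, so that $E(m)$ is its mean under $P_m$. Let $g(m)=\nabla E(m)$, let $B=-J$ be the Hessian, and put

$$
B_i^2=\sum_jB_{ij}^2,\qquad I_i(m)=g_i(m)^2+B_i^2 .
$$

The expansion

$$
E(X)=E(m)+\sum_ig_i(m)(X_i-m_i)+\sum_{i<j}B_{ij}(X_i-m_i)(X_j-m_j) \tag{8}
$$

is orthogonal under $P_m$. Hence $\operatorname{Var}E(X)$ and $\sum_iI_i(m)$ agree up to factors depending on $\delta$.

### Energies with few values

An energy that concentrates near a few values depends essentially on a few neurons. The next lemma is in the spirit of the junta theorems of Nisan–Szegedy and Kindler–Safra [14, 15]. We need constants that do not depend on the spacing of the values.

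**Lemma 2.** *For each $L$ there are $C,\eta>0$, depending only on $L$ and $\delta$, with the following property. Suppose that, with $P_m$-probability at least $1-\eta$, $E(X)$ lies within $\ell\ge0$ of one of $L$ given numbers. Then there is a set $S$ of at most $C$ neurons with $\sum_{i\notin S}I_i(m)\le C\ell^2$.*

*Proof.* It suffices to treat $\ell>0$. Suppose that there are $n$ disjoint blocks of neurons, each with $\sum I_i(m)\ge\Lambda^2\ell^2$. We derive a contradiction for large constants $n$ and $\Lambda$.

Take independent $X,X'\sim P_m$. For a set $A$ of blocks, let $f(A)$ be the energy of $X$ after those blocks are replaced by their values in $X'$. Then $f$ is quadratic in the indicator of $A$, and each $f(A)$ has the law of $E(X)$.

By (7) and (8), $d_j=f(\{j\})-f(\emptyset)$ satisfies $|d_j|\ge\Lambda\ell/C(\delta)$ with probability at least $c_0$. With probability at least $c_0/2$, this holds for at least $c_0n/2$ blocks. If $\eta<c_02^{-n-1}$, there is such an outcome in which all $2^n$ values of $f$ also lie within $\ell$ of the given numbers. Fix this outcome, and color each $A$ by a number nearest to $f(A)$.

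For large $n$, Ramsey's theorem selects $2L$ of these blocks whose singletons share a color and whose pairs share a color. Label them $1,\dots,2L$. Their first differences $d_j$ agree within $2\ell$, and their second differences $d_{ij}$ agree within $6\ell$. Thus

$$
f(\{1,\dots,j\})=f(\emptyset)+jd_1+\binom j2d_{12}+O(L^2\ell),\qquad 0\le j\le2L .
$$

Three of these $2L+1$ sets have the same color. Lagrange interpolation at the three values of $j$ gives $|d_1|\le C(L)\ell$, which is a contradiction for large $\Lambda$.

So $S=\{i:I_i(m)\ge\Lambda^2\ell^2\}$ has fewer than $n$ elements. Group the other neurons greedily into blocks with totals in $[\Lambda^2\ell^2,2\Lambda^2\ell^2)$ and a smaller remainder. There are fewer than $n$ full blocks, so $\sum_{i\notin S}I_i(m)\le2n\Lambda^2\ell^2$. ∎

### Derivation of the reciprocity law

We prove Theorem 1. The idea is that, unless (5) holds, too many patterns have the same energies as the typical patterns of some state.

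**Setup.** If $\langle\theta_a,r_b\rangle$ is independent of $b$ for some $a$, then the $a$th unit vector solves (5). Assume that this happens for no $a$.

Take models with error $o(N)$ along a subsequence. Let $m^a$ be the mean vector of the state that Lemma 1 provides for $z_a$. On the hyperplane $\sum_ay_a=1$ in $\mathbb R^k$, with vertices $e_1,\dots,e_k$, define

$$
m(y)=\sum_ay_am^a,\qquad s(y)=s\Big(\sum_ay_ar_a\Big),\qquad s_a=s(e_a).
$$

Fix a bounded open neighborhood $U$ of the simplex, and $\delta>0$, such that $m(y)\in[2\delta,1-2\delta]^N$ on $U$. The entropy of $P_{m(y)}$ is $Ns(y)+o(N)$. Gradients in $y$ are taken within the hyperplane. We have

$$
\nabla s(e_a)\cdot(e_b-e_c)=-\langle\theta_a,r_b-r_c\rangle, \tag{9}
$$

so $\nabla s(e_a)\ne0$. In particular $s_a<\ln2$.

Let $G_a=\{F\ge e^{-N(s_a+\epsilon_N)}\}$, where $\epsilon_N\to0$ slowly. This is a union of at most $M$ intervals. Lemma 1 and normalization of $q$ give

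$$
P_{m^a}(E\in G_a)\to1,\qquad \#\{\boldsymbol x:E(\boldsymbol x)\in G_a\}\le e^{N(s_a+o(1))}. \tag{10}
$$

Hoeffding's inequality for $\ln P_m(X)$ turns the second property into the following bound. For each $\kappa>0$ there is $\kappa'>0$ such that, for large $N$,

$$
P_m(E\in G_a)\le e^{-\kappa'N}\quad\text{whenever }\sum_ih(m_i)\ge N(s_a+\kappa). \tag{11}
$$

From now on we use only (10). Call a sequence of pairwise energies, indexed by a subsequence of $N$, *admissible* if it satisfies (10). Substituting fixed values for a bounded number of variables preserves admissibility, because failure probabilities and counts grow by bounded factors. This freezing step resembles the regularity lemma for polynomial threshold functions [16].

For an admissible sequence, put

$$
Q(y)=E(m(y)),\qquad R=\sup_UQ-\inf_UQ,\qquad \Delta^2=\max_a\sum_iI_i(m^a).
$$

Here $Q$ is a quadratic polynomial, $R$ measures the variation of the mean energy, and $\Delta$ measures its fluctuations. Since $g$ is affine, $E$ has standard deviation at most $C\Delta$ under every $P_{m(y)}$, $y\in U$. A constant energy violates (10), so $\Delta>0$ for large $N$.

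**Step 1: some admissible sequence has $\Delta=o(R)$.**

Label the at most $2M$ endpoints of each $G_a$. Pass to a subsequence on which $R/\Delta$ converges in $[0,\infty]$, as does $|\varepsilon-Q(e_a)|/\Delta$ for each endpoint $\varepsilon$ of each $G_a$. Call an endpoint *near* if its limit is finite. Among all such admissible sequences, choose one with the fewest near endpoints. Suppose that $R=O(\Delta)$.

Fix $a$ and a direction $d$ with $\nabla s(e_a)\cdot d>0$. For small $t>0$, couple $X\sim P_{m^a}$ and $X'\sim P_{m(e_a+td)}$ coordinatewise, so that each coordinate differs with probability $O(t)$. Subtracting the two expansions (8) and using orthogonality gives

$$
\|E(X')-E(X)\|_2\le C(tR+\sqrt t\,\Delta).
$$

By (10) and (11), with probability tending to one, $E(X)\in G_a$ and $E(X')\notin G_a$. An endpoint then lies between these two energies. Since $t$ is arbitrary,

$$
E(X)\text{ is within }o(\Delta)\text{ of an endpoint of }G_a\text{ with probability tending to one.} \tag{12}
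$$

Apply Lemma 2 for each $a$, and take the union of the resulting sets. This gives a set $S$ of bounded size with $\sum_{i\notin S}I_i(m^a)=o(\Delta^2)$ for all $a$.

For $\xi\in\{0,1\}^S$, let $E^\xi$ be the energy frozen at $\xi$, with corresponding $Q^\xi$ and $\Delta^\xi$. For $i\notin S$, freezing changes $g_i(m^a)$ by at most $|S|^{1/2}B_i$. Hence $\Delta^\xi=o(\Delta)$.

Also $Q^\xi(e_a)-Q(e_a)=O(\Delta)$, because $Q^\xi(e_a)$ is the mean energy conditional on an event whose probability is bounded below. Every endpoint that is near for $E^\xi$ is therefore near for $E$.

Take $a$ attaining the maximum in $\Delta$. By the law of total variance, there are $\xi,\xi'$ with $|Q^\xi(e_a)-Q^{\xi'}(e_a)|\ge\Delta/C$. Conditioning (12) on $X_S=\xi'$ shows that an endpoint of $G_a$ lies within $o(\Delta)$ of $Q^{\xi'}(e_a)$. Along a subsequence, this endpoint is near for $E$ but not for $E^\xi$. This contradicts minimality, so $\Delta=o(R)$.

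Passing to a further subsequence, $(Q-Q(e_1))/R$ converges to a nonconstant quadratic polynomial $\bar Q$.

**Step 2: $\nabla\bar Q(e_a)$ is a multiple of $\nabla s(e_a)$.**

Suppose that the two gradients are linearly independent for some $a$. We construct a path of high-entropy patterns whose energies must enter $G_a$.

*An interval to hit.* Choose a direction $d'$ with $\|d'\|_1\le1$ and $\nabla\bar Q(e_a)\cdot d'>0$, and set $v=\sum_bd'_bm^b$. Then $\|v\|_\infty\le1$, and $v\cdot g(m^a)\ge2c_1R$ for a constant $c_1>0$ and all large $N$.

Let $W=[Q(e_a)-\sqrt{\Delta R},\,Q(e_a)+\sqrt{\Delta R}]$. By Chebyshev's inequality, $P_{m^a}(E\in G_a\cap W)\to1$. Let $\ell$ be the length of a longest component of $G_a\cap W$. Lemma 2 gives a set $S$ of bounded size with

$$
\sum_{i\notin S}\big[g_i(m^a)^2+B_i^2\big]\le C\ell^2. \tag{13}
$$

We have $\ell>0$, since otherwise $2c_1R\le\|g(m^a)\|_1=O(\Delta)$.

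*Neurons that move the energy in small steps.* Put $\bar g_i=\sup_{y\in U}|g_i(m(y))|$, so that $\sum_i\bar g_i^2\le C\Delta^2$. Let $S_1=\{i\notin S:\bar g_i>\ell/4\}$. Then $|S_1|\le C\Delta^2/\ell^2$.

Let $S_2$ consist of the $|S_1|$ neurons outside $S$ with the largest $B_i$, and put $S^*=S\cup S_1\cup S_2$. By (13), $|S^*|B_i^2\le C\ell^2$ for every $i\notin S^*$.

Let $u$ equal $v$ outside $S^*$ and zero on $S^*$. Cauchy–Schwarz and (13) give

$$
|(v-u)\cdot g(m^a)|\le|S|^{1/2}\Delta+C|S_1|^{1/2}\ell=O(\Delta).
$$

Moreover, $(Bv)_i$ is a directional derivative of the affine function $g_i(m(y))$, so $|(Bv)_i|\le C\bar g_i$. It follows that, for large $N$,

$$
|u\cdot g(m^a)|\ge c_1R,\qquad |(Bu)_i|\le C\bar g_i+|S^*|^{1/2}B_i\le C\ell\quad(i\notin S^*). \tag{14}
$$

Passing to a subsequence, and negating $E$ and the sets $G_b$ if necessary, assume that $u^\top Bu\ge0$.

*The path of means.* Choose $\lambda>0$ with $\lambda|h'|\le1/2$ on $[\delta,1-\delta]$, and put $\rho=\lambda c_1/6$. By linear independence there is a direction $d$ with

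$$
\nabla s(e_a)\cdot d=1,\qquad\nabla\bar Q(e_a)\cdot d=-\rho .
$$

Fix a small $t_0>0$. The function $f(t)=u\cdot g(m(e_a+td))$ is affine, so $f(0)=2f(t_0)-f(2t_0)$. Along a subsequence, $|f(t)|\ge c_1R/3$ for one fixed $t\in\{t_0,2t_0\}$. Choose the sign of $u$ so that $f(t)>0$, and define

$$
m_\tau=m(e_a+td)+\tau\lambda t\,u,\qquad0\le\tau\le1 .
$$

For small $t_0$ and large $N$, every $m_\tau$ lies in $[\delta,1-\delta]^N$ and has entropy at least $N(s_a+t/4)$. Furthermore,

$$
E(m_0)-Q(e_a)=\big(-\rho t+O(t^2)+o(1)\big)R,\qquad E(m_1)-E(m_0)\ge2\rho tR .
$$

Thus $E(m_0)\le Q(e_a)-\rho tR/2$ and $E(m_1)\ge Q(e_a)+\rho tR/2$.

*The path of patterns.* Take independent uniform variables $\omega_i\in[0,1]$ and set $X_i^\tau=\mathbf 1\{\omega_i\le(m_\tau)_i\}$. Almost surely, neurons flip one at a time. Only neurons outside $S^*$ flip, each at most once and with probability at most $\lambda t$. The path has four properties.

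1. With probability tending to one, $E(X^0)$ lies below $W$, by Chebyshev's inequality.
2. With probability at least $c_0$, $E(X^1)$ lies above $W$, by (7).
3. With probability at least $1-c_0/2$, every energy jump is smaller than $\ell$. To see this, condition on neuron $i$ flipping at time $\tau$. The other neurons still have means $m_\tau$, and the jump is $\pm g_i(X^\tau)$. By (14) its mean has modulus at most $\ell/4+C\lambda t\ell\le\ell/2$, and its variance is at most $B_i^2$. By (13), the probability of any jump of size at least $\ell$ is at most $4\lambda t\sum_{i\notin S}B_i^2/\ell^2\le Ct$. This is below $c_0/2$ for small $t_0$.
4. With probability tending to one, the energy never enters $G_a$. Indeed, conditional on neuron $i$ flipping at time $\tau$, the resulting pattern has density at most $1/\delta$ relative to $P_{m_\tau}$. Apply (11) and a union bound over the initial pattern and the at most $N$ flips.

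For large $N$, all four events occur together with positive probability. But a path that crosses $W$ in steps smaller than $\ell$ cannot avoid a subinterval of length $\ell$. This contradiction completes Step 2.

**Step 3: conclusion.** Write $\nabla\bar Q(e_a)=T_a\nabla s(e_a)$. If every $T_a$ vanished, the affine map $\nabla\bar Q$ would vanish identically and $\bar Q$ would be constant. By symmetry of its Hessian, every quadratic polynomial satisfies

$$
\nabla\bar Q(e_a)\cdot(e_b-e_c)+\nabla\bar Q(e_b)\cdot(e_c-e_a)+\nabla\bar Q(e_c)\cdot(e_a-e_b)=0 .
$$

Substituting (9) gives (5). ∎

## Supplementary Information

### Supplementary Note 1. Classification for one shared input

We prove Theorem 2. Replacing $x_i$ by $1-x_i$ preserves the model class and reverses the sign of $w_i$. We may therefore assume that all gains are positive.

**Exceptional populations.** Here $\theta_z(\alpha_i)=\beta(z)w_i$ for a scalar function $\beta$. With $u(\boldsymbol x)=\sum_iw_i(x_i-\tfrac12)$, put

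$$
q(\boldsymbol x)=\frac{p_N(\boldsymbol x)+p_N(\boldsymbol 1-\boldsymbol x)}2=\int\frac{\cosh[\beta(z)u(\boldsymbol x)]}{\prod_i2\cosh[\beta(z)w_i/2]}\,\pi(dz).
$$

This is a monotone function of the pairwise energy $-u^2$. Since $q\ge p_N/2$, the error is at most $\ln2$.

**A single temperature function.** Conversely, suppose that $D_N(M)$ is not extensive. Use (6) to define $r_z$ for all real $z$. The functions $s(r_z)$ and $\langle\theta_z,r_{z'}\rangle$ are real-analytic in each variable.

Since $s(r_z)$ is nonconstant and $\mathcal Z$ is compact and infinite, there is $b\in\mathcal Z$ at which its derivative is nonzero. Then $\langle\theta_b,r_b-r_c\rangle$ does not vanish identically in $c$. Neither does $\langle\theta_c,r_b-r_c\rangle$, which is unbounded. Choose $c\in\mathcal Z$ at which both are nonzero, and set $v_0=r_b-r_c$.

The function $v_0$ has constant sign. Hence $\langle\theta_z,v_0\rangle$ is strictly monotone, diverges at both ends, and has exactly one zero $z_*\notin\{b,c\}$.

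On any finite subset of $\mathcal Z\setminus\{z_*\}$ containing $b$ and $c$, equation (5) forces

$$
T(z)=\frac{T_b\langle\theta_b,r_z-r_c\rangle-T_c\langle\theta_c,r_z-r_b\rangle}{\langle\theta_z,v_0\rangle}. \tag{S1}
$$

By Theorem 1, the pairs $(T_b,T_c)$ that extend to a solution on this subset form a nonzero subspace of $\mathbb R^2$. These subspaces decrease as the subset grows, so one nonzero pair works for every subset.

Use this pair in (S1) to define $T$ on $\mathbb R\setminus\{z_*\}$. Clear denominators and apply the identity theorem in each variable. This shows that (5) holds for all real triples that avoid $z_*$.

**Large inputs.** For $v=r_{b'}-r_{c'}$ with $b',c'\ne z_*$, equation (5) reads

$$
T(z)\langle\theta_z,v\rangle=\langle T(b')\theta_{b'}-T(c')\theta_{c'},\,r_z\rangle+\text{const}.
$$

As $z\to\pm\infty$, the right side converges exponentially fast to limits $A_\pm(v)$. These satisfy

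$$
A_+(v)-A_-(v)=T(b')\langle\theta_{b'},1\rangle-T(c')\langle\theta_{c'},1\rangle .
$$

Suppose that $A_+(v_0)=A_-(v_0)=0$. Then $T$ decays exponentially at both ends. Since $\theta_z$ grows polynomially, every $A_\pm(v)$ vanishes. Thus $T(z)\langle\theta_z,1\rangle$ is constant and tends to zero. As $\langle\theta_z,1\rangle$ is strictly increasing, $T$ vanishes identically, which is a contradiction.

By the reflection $(z,\mu,x)\mapsto(-z,-\mu,1-x)$, we may therefore assume that $A_+(v_0)\ne0$. Then $1/T$ grows at most polynomially as $z\to+\infty$. For $\tilde v=v-[A_+(v)/A_+(v_0)]v_0$, it follows that

$$
\langle\theta_z,\tilde v\rangle\to0\qquad(z\to+\infty). \tag{S2}
$$

For logistic neurons, $\theta_z=wz-w\mu$. Thus $\tilde v$ is orthogonal to $w$ and $w\mu$. For threshold neurons, the Gaussian tail expansion gives, uniformly over types,

$$
\theta_z=\tfrac12w^2z^2-w^2\mu z+\ln z+O(1).
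$$

Thus $\tilde v$ is orthogonal to $w^2$, $w^2\mu$ and $1$.

**Thresholds and gains.** Let $j=1$ for logistic neurons and $j=2$ for threshold neurons. Choose $\mu_0$ so that $f=w^j(\mu-\mu_0)$ is orthogonal to $v_0$. Then $f$ is orthogonal to every $v$, and so $\langle f,\partial_zr_z\rangle=0$ for all $z$.

For each type, $\partial_zr_z$ is a probability density in $z$ with mean $\mu$. Multiplying by $z-\mu_0$ and integrating over $z$ gives $\int w^j(\mu-\mu_0)^2d\nu=0$. All thresholds therefore equal $\mu_0$.

For threshold neurons, repeat the argument with $f=w^2-w_0^2$, where $w_0$ makes $f$ orthogonal to $v_0$. The density $\partial_zr_z$ has variance $w^{-2}$. Integrating against $1-w_0^2(z-\mu_0)^2$ gives $\int(w^2-w_0^2)^2w^{-2}d\nu=0$, so all gains are equal. In both cases the population is exceptional. ∎

### Supplementary Note 2. The Rényi family

We prove Theorem 3. By Theorem 2, only exceptional populations remain. We again take all gains positive. Suppose that curved networks achieve error $o(N)$ along a subsequence on which $N\gamma_N\to\gamma'\in[-\infty,\infty]$. Define the decreasing function

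$$
\psi_N(s)=\frac{e^{-N\gamma_Ns}-1}{N\gamma_N},
$$

with $\psi_N(s)=-s$ if $\gamma_N=0$. By (4), there is a quadratic polynomial $Y\le0$ that equals $\psi_N(-N^{-1}\ln q)$ where $q>0$ and is at most $\inf\psi_N$ elsewhere.

For three states, use the notation $m(y)$, $s(y)$ and $U$ of the Methods. Let $Q_N(y)$ be the mean of $Y$ under $P_{m(y)}$. Lemma 1, the counting argument behind (11), and the second bound in (7) applied to $\pm Y$ give

$$
Q_N(e_a)=\psi_N(s_a+o(1)),\qquad Q_N(y)\le\psi_N(s(y)-o(1)). \tag{S3}
$$

We use the following observation twice. A quadratic polynomial that has one sign on $U$ and vanishes at all three vertices is zero, because its gradient vanishes at all three vertices.

**Finite $\gamma'$.** The polynomials $Q_N$ are bounded on $U$. Otherwise, dividing by $\sup_U|Q_N|$ would give a nonzero, nonpositive limit that vanishes at the vertices.

By (S3), a subsequential limit of $Q_N$ lies below $\psi(s(y))$, where $\psi=\lim\psi_N$, and touches it at the vertices. Their gradients agree there. Step 3 then gives (5) with $T(z)=e^{-\gamma's(r_z)}$ for every triple in $\mathcal Z$.

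Fix two distinct states $b,c$. By analyticity, the identity extends to all real values $z$ of the third state. The term $T(z)\langle\theta_z,r_b-r_c\rangle$ is unbounded, while the other two terms are bounded. This is a contradiction.

**Infinite $\gamma'$.** Choose three states different from the common threshold, with $s_1<s_2<s_3$. Then $\nabla s(e_a)\neq0$ for each $a$. Put $Q'_N=1+N\gamma_NQ_N$, and let $\bar Q\ne0$ be a subsequential limit of $Q'_N/\sup_U|Q'_N|$.

If $\gamma'=-\infty$, then $Q'_N>0$. Each vertex has a nearby point of larger entropy, so (S3) gives $\bar Q(e_a)=0$ for all $a$. The observation forces $\bar Q=0$.

If $\gamma'=+\infty$, then (S3) gives $\bar Q(e_a)\ge0$ for all $a$, and $\bar Q\le0$ on $\{s>s_1\}$. Thus $\bar Q$ and its gradient vanish at $e_2$ and $e_3$, so $\bar Q=\kappa y_1^2$. The value at $e_1$ gives $\kappa\ge0$, and the sign near $e_2$ gives $\kappa\le0$. Again $\bar Q=0$, a contradiction. ∎

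### Supplementary Note 3. Finitely many states

We prove Theorem 4. Put $K_{ab}=\langle\theta_a,r_b\rangle$. Equation (5) says that the antisymmetric matrix $T_aK_{ab}-T_bK_{ba}$ sums to zero around every triangle. Equivalently, there are offsets $\chi_a$ with

$$
T_aK_{ab}+\chi_a=T_bK_{ba}+\chi_b\qquad(a<b). \tag{S4}
$$

This linear system in $(T,\chi)$ always has the solutions $T=0$, $\chi$ constant. Its rank does not change if a row of $K$ is shifted by a constant or multiplied by a nonzero number.

**Five states.** It suffices to show that, for the first five states, (S4) has rank nine for almost every table. Its minors are analytic in the table, so one example is enough.

Let $K^0_{ab}=1$ if $b\equiv a+2\pmod5$, and $K^0_{ab}=0$ otherwise. The pairs $\{a,a+1\}$ force $\chi$ to be constant. The pairs $\{a,a+2\}$ then force $T=0$. The rank is therefore nine for $K^0$, and also for a nearby matrix $K^1$ with entries in $(0,1)$.

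For $a\le5$, give type $a$ the rate $K^1_{ab}$ in state $b\ne a$ and the log-odds $\Lambda$ in state $a$. Keep all other rates fixed. For $a\ne b$ we obtain $K_{ab}=\nu_a\Lambda K^1_{ab}+O(1)$, where $\nu_a$ is the proportion of type $a$. The rank is nine for large $\Lambda$. Theorem 1 now gives (i).

**Four states.** Call $K$ *good* if (S4) has rank six and has a solution such that

- all $T_a$ are positive, and
- the symmetric matrix $\Gamma_{ab}=-T_aK_{ab}-\chi_a$ is positive definite on vectors with zero sum.

Goodness is an open condition, because the kernel of a matrix of full row rank varies continuously. We first show that some table has a good $K$.

Fix distinct $\beta_1,\dots,\beta_4>0$ and consider the table $r_{ai}=\sigma(\beta_aw_i)$. A matrix $\Lambda$ annihilates the range of the differential of $r\mapsto K$ exactly when

$$
\sum_b\Lambda_{ab}\,\sigma(\beta_bw)+w\,\sigma'(\beta_aw)\sum_b\Lambda_{ba}\beta_b=0 \tag{S5}
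$$

for every $a$ and every $w\in\{w_1,\dots,w_n\}$.

Suppose that (S5) holds for all real $w$. The double pole at $w=\mathrm i\pi/\beta_a$ forces the second sum to vanish. The functions $\sigma(\beta_bw)$ are linearly independent, because their poles nearest the origin differ. Hence $\Lambda=0$. Since $\Lambda$ has sixteen entries, sixteen suitable values of $w$ already force $\Lambda=0$.

For $n\ge16$ we can thus choose the table so that $r\mapsto K$ is a submersion there. Every matrix near $(\beta_au_b)$, where $u_b=\langle w,r_b\rangle$, then comes from a table.

Take $K_{ab}=\beta_a(u_b-\Xi_{ab})$, with $\Xi$ small, symmetric and positive definite. Then $T_a=1/\beta_a$ and $\chi_a=u_a$ solve (S4). The matrix $\Gamma_{ab}=\Xi_{ab}-u_a-u_b$ has the required positivity.

The rank of (S4) is the same for $K$ as for $\Gamma$, which ranges over an open set of symmetric matrices. For the adjacency matrix of the path 1–2–3–4, the non-edges force $\chi$ to be constant and the edges force $T$ to be constant. The rank is six there, and hence for a generic symmetric matrix. So a good table exists. Affine independence of $r_1,\dots,r_4$ is open and generic, so a nonempty open set of tables has both properties.

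**Construction of the model.** For such a table, set $Q(y)=\tfrac12y^\top\Gamma y$. This function is convex on the hyperplane, and $\nabla Q(e_a)=T_a\nabla s(e_a)$. By concavity of the entropy,

$$
s(y)-s_a\le\nabla s(e_a)\cdot(y-e_a)\le\frac{Q(y)-Q(e_a)}{T_a} \tag{S6}
$$

whenever $\sum_by_br_b\in[0,1]^n$.

Regard $Q$ as a function on the affine hull of the $r_b$, and extend it to a quadratic polynomial on $\mathbb R^n$. Let $Q_\lambda$ be this extension plus $\lambda$ times the squared distance to the hull. Fix $\epsilon>0$. By compactness and (S6), for large $\lambda$,

$$
r\in[0,1]^n,\quad Q_\lambda(r)\le Q(e_a)+1/\lambda\quad\Longrightarrow\quad s(r)\le s_a+\epsilon .
$$

Let $E(\boldsymbol x)$ be $Q_\lambda$ evaluated at the mean activities of the $n$ types. This is a pairwise energy. The set $\Omega_a=\{E\le Q(e_a)+1/\lambda\}$ has $P_{z_a}$-probability tending to one. It contains at most $(N+1)^ne^{N(s_a+\epsilon+o(1))}$ patterns.

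Let $q$ be the average of the uniform laws on $\Omega_1,\dots,\Omega_4$ and on the whole cube. Then $q$ is a nonincreasing function of $E$, and $\mathrm{KL}(P_{z_a}\|q)\le\epsilon N+o(N)$ for each $a$. Convexity gives the same bound for $p_N$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

### Supplementary Note 4. Unboundedly many branches

We prove Theorem 5. Fix $\epsilon>0$. Each tuning curve can be approximated in $L^2$ by the average activity of many neurons with nearby types. By hypothesis, each function $z\mapsto\theta_z(\alpha)$ can be approximated by a constant plus a finite linear combination of tuning curves. By compactness, finitely many $\alpha$ suffice.

There is therefore an integer $L$, independent of $N$, and there are affine functions $\hat\theta_i$ of $x_1,\dots,x_L$, such that $\mathbb E|\hat\theta_i-\theta_z(\alpha_i)|\le\epsilon$ for every $i$. The expectation is over both the state and the activity. Define

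$$
q(\boldsymbol x)=2^{-L}\prod_{i>L}\frac{e^{x_i\hat\theta_i}}{1+e^{\hat\theta_i}} .
$$

The logarithmic loss is 1-Lipschitz in the log-odds, so

$$
\mathrm{KL}(p_N\|q)\le\int\mathrm{KL}(P_z\|q)\,d\pi\le L\ln2+\epsilon N .
$$

Put $Y=\sum_{i>L}x_i\hat\theta_i$ and $E=Y+\Lambda\sum_{j\le L}2^jx_j$, where $\Lambda>\max|Y|$. This energy is pairwise. The $2^L$ patterns of the first $L$ neurons occupy disjoint energy intervals, and on each interval $q$ is a constant multiple of $e^E$. Thus $q$ has at most $2^L$ branches. If $M_N\to\infty$, then $\limsup_N D_N(M_N)/N\le\epsilon$ for every $\epsilon>0$. ∎
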